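# Moderate deviation principle for an oscillating Markov chain with integer noise. Lipschitz summands

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\frac12<\alpha<1$, we study $S^\alpha_n=n^{-\alpha}\sum_{i=1}^nH(X_{i-1})$ along the chain
$$X_n=X_{n-1}-m\operatorname{sign}X_{n-1}+\xi_n .$$
The noise is centred, integer-valued and exponentially integrable, and $m>E|\xi_1|$ is irrational. The function $H$ is Lipschitz and centred, and $H'$ has nonzero stationary mean. We assume that $H$ is bounded, or $|\xi_1|\le m$, or $\alpha\le\frac23$.

The usual moderate deviation principle (MDP), with speed $n^{2\alpha-1}$, never holds in this setting. A nondegenerate MDP holds at some other speed if and only if a continued fraction attached to $m$ satisfies $a_j^2/(a_1^2+\dots+a_j^2)\to0$. For quadratic irrational $m$ the speed is $n^{2\alpha-1}/\log n$, and the rate function is Gaussian with $2(1-\alpha)$ times the variance of the central limit theorem. For almost every $m$ no speed works, and nonquadratic rate functions appear along subsequences.

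## 1. Introduction and discussion

Let $(\xi_n)_{n\ge1}$ be i.i.d. centred random variables, let $m>0$, and consider the Markov chain
$$X_n=f(X_{n-1})+\xi_n,\qquad f(x)=x-m\operatorname{sign}x,\qquad X_0=x. \tag{1.1}$$
For a function $H$ with zero mean under the invariant measure $\mu$, put
$$S_n=\sum_{i=1}^nH(X_{i-1}),\qquad S^\alpha_n=\frac{S_n}{n^\alpha},\qquad \tfrac12<\alpha<1 .$$

Delyon, Juditsky and Liptser [8] proved the MDP, with speed $n^{2\alpha-1}$ and a quadratic rate function, for Lipschitz summands over contracting chains. They stress that the noise needs no continuous component. The chain (1.1) is their "exotic example". It does not contract, and they treat it only for $H=\operatorname{sign}$, where $S_n$ telescopes to a sum of the $\xi_i$.

We ask whether their theorem on Lipschitz summands extends to (1.1) when the noise is discrete. For integer noise and irrational $m$ it does not, and what replaces it depends on the arithmetic of $m$.

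Here is an instance. Take $\xi_n=\pm1$, $m=\sqrt5$ and $H(x)=x$. The chain is bounded and has a unique invariant measure. With $v=2/\big(3\sqrt5\log\frac{1+\sqrt5}2\big)$, we obtain for $y>0$
$$\frac{S_n}{\sqrt{n\log n}}\xrightarrow{\rm law}N(0,v),\qquad
\frac{\log n}{n^{2\alpha-1}}\log P(S^\alpha_n\ge y)\to-\frac{1}{2(1-\alpha)}\cdot\frac{y^2}{2v}. \tag{1.2}$$
So each scale $n^\alpha$ has Gaussian deviations with its own variance, and none of these is the variance of the central limit theorem (CLT). The reason is that, at the level of variances, $S_n$ is a sum of about $\log n$ comparable modes. A mode of amplitude much less than $n^{\alpha-1}$ cannot help to produce a deviation of size $n^\alpha$.

Results for irreducible chains, such as those of Djellout and Guillin [12], do not apply, because $X_n$ stays in a countable set while $\mu$ has a density. The invariant measure of oscillating walks is studied by Borovkov [5] and Vysotsky [15].

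The closest work concerns sums $\sum h(y+\theta Z_k)$, where $Z$ is an integer random walk and $h$ is a function on the circle. For steps $\pm1$, Derriennic and Lin [10] proved the CLT when the asymptotic variance is finite, and Czudek [6] gave counterexamples to the CLT. Dedecker, Merlevède, Peligrad and Utev [7, Proposition 20] proved the usual MDP under a Diophantine condition on $\theta$ and a Fourier condition on $h$ that excludes jumps. Berkes and Borda [2] proved the CLT for $h$ of bounded variation when the steps are positive.

Our problem leads to centred steps and a function $h$ with jumps. For centred steps and badly approximable $\theta$, Wu and Zhu [16] and Borda [4] found a logarithmic correction in the moments of the Wasserstein distance from the empirical measure to the uniform one. We know of no earlier MDP in this case. Our arithmetic condition is the Lindeberg-type condition proposed by Beck for his CLT for deterministic rotations [1, p. 247]; see also [3].

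As in [8], the tools are the Poisson equation and the stochastic exponential. We solve the Poisson equation for (1.1) only up to a periodic function, which has jumps although $H$ has none. For that function we use an approximate corrector adapted to the size of the deviation.

## 2. Formulation of main results

We take $\operatorname{sign}0=1$. In [8] the convention is $\operatorname{sign}0=0$; the two chains coincide if $x\notin\mathbb Z+m\mathbb Z$. The initial point $x$ is arbitrary and fixed.

**Assumption 2.1.** The variable $\xi_1$ is integer-valued, its possible values have greatest common divisor $1$, and $E\xi_1=0$.

**Assumption 2.2.** The number $m$ is irrational, and $\varrho:=e^{-\delta m}Ee^{\delta|\xi_1|}<1$ for some $\delta>0$.

The inequality is the one imposed on (1.1) in [8]. It amounts to Cramér's condition together with $m>E|\xi_1|$. By Lemma 4.1, the invariant probability measure $\mu$ is unique, is absolutely continuous and has exponential tails.

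**Assumption 2.3.** The function $H:\mathbb R\to\mathbb R$ is Lipschitz, $\int H\,d\mu=0$, and $\kappa:=\int H'\,d\mu\ne0$.

**Assumption 2.4.** We have $\frac12<\alpha<1$, and at least one of the following holds: $H$ is bounded; $|\xi_1|\le m$ a.s.; $\alpha\le\frac23$.

Write $\sigma^2=E\xi_1^2$ and
$$\ell=\begin{cases}2m,&\xi_1\text{ is a.s. odd},\\ m,&\text{otherwise},\end{cases}\qquad \theta=\frac{m+1}{\ell},\qquad B=\frac{\ell^2\kappa^2}{2\pi^4\sigma^2}.$$
Let $\theta=[a_0;a_1,a_2,\dots]$ have convergents $p_j/q_j$. With $\|\cdot\|$ the distance to $\mathbb Z$, set
$$D(r)=\sum_{1\le k<r}\frac1{k^2\|k\theta\|^2},\qquad D_j=D(q_j).$$
Beck's condition is
$$\frac{a_j^2}{a_1^2+\dots+a_j^2}\to0 .\tag{L}$$

By the MDP with speed $s_n\to\infty$ and rate function $I$ we mean the large deviation bounds for $s_n^{-1}\log P(S_n^\alpha\in\cdot)$. Rate functions have compact level sets. We call $I$ *nondegenerate* if it vanishes only at $0$ and is finite at some other point.

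**Theorem 2.1.** *Under Assumptions 2.1–2.4 and* (L), *the family $(S^\alpha_n)$ obeys the MDP with*
$$s_n=\frac{n^{2\alpha-1}}{D(n^{1-\alpha})},\qquad I(y)=\frac{y^2}{2B}.$$
*For comparison, under Assumptions 2.1–2.3 and* (L), *$S_n/\sqrt{nD(\sqrt n)}$ converges in law to $N(0,B)$.*

The next result describes the effect of a partial quotient that violates (L). On $\mathbb T=\mathbb R/\mathbb Z$ let $G(y)=\ell\kappa(\{y\}-\frac12)$. Let $\Lambda_0(t)$ be the largest eigenvalue of $\frac{\sigma^2}2\frac{d^2}{dy^2}+tG$ on $\mathbb T$. For $\gamma\ge0$, put
$$\Lambda_\gamma(t)=\Lambda_0(t)+\tfrac12\gamma Bt^2,\qquad I_\gamma(y)=\sup_t\,[ty-\Lambda_\gamma(t)].$$
Thus $I_0$ is the Donsker–Varadhan rate function for time averages of $G$ along a Brownian motion on $\mathbb T$.

**Theorem 2.2.** *Let Assumptions 2.1–2.4 hold. Suppose that, along a sequence of pairs $(n,j)$ with $j\to\infty$,*
$$\frac{D_j}{a_{j+1}^2}\to\gamma<\infty,\qquad \frac{n^{1-\alpha}}{q_j}\to1,\qquad \frac n{q_{j+1}^2}\to\infty .$$
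*Then, along this sequence, $S_n^\alpha$ obeys the MDP with speed $n/q_{j+1}^2$ and rate function $I_\gamma$. This function is nondegenerate and is not quadratic.*

**Theorem 2.3.** *Let Assumptions 2.1–2.4 hold.*

(a) *There is no MDP for $(S_n^\alpha)$ with speed $n^{2\alpha-1}$ and a rate function vanishing only at $0$.*

(b) *The family $(S_n^\alpha)$ obeys the MDP with some speed and some nondegenerate rate function if and only if* (L) *holds.*

**Remark.**

- The centred identity function satisfies Assumption 2.3 with $\kappa=1$. The case $\kappa=0$ is not treated here.
- Condition (L) holds for every badly approximable $m$ and fails for almost every $m$.
- The bound $\frac23$ in Assumption 2.4 cannot be raised in Theorem 2.1.

The last two points are explained in Section 8.

## 3. Preliminaries

The letters $C,c$ denote positive constants. They may depend on $m$, $H$, $x$, the law of $\xi_1$, and a fixed Laplace parameter $t$.

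### 3.1. Classical facts

For $j\ge1$ (see [14]),
$$\frac1{q_j+q_{j+1}}<|q_j\theta-p_j|<\frac1{q_{j+1}},\qquad \|k\theta\|>\frac1{2q_j}\quad(0<k<q_j).$$
So, with $q=q_j$, any $q$ consecutive multiples of $\theta$ are $\frac1{2q}$-separated on $\mathbb T$. This gives
$$\sum_{0<k<q}\|k\theta\|^{-d}\le Cq^d\quad(d=2,4),\qquad \sum_{k_0\le k<k_0+q}\min(q,\|k\theta\|^{-1})^2\le Cq^2. \tag{3.1}$$
From (3.1) and the term $k=q_j$ we get
$$a_{j+1}^2\le D_{j+1}-D_j\le Ca_{j+1}^2. \tag{3.2}$$
Hence $D_j\to\infty$, and (L) is equivalent to each of $a_{j+1}^2/D_j\to0$ and $D_{j+1}/D_j\to1$.

For $h$ of bounded variation on $\mathbb T$ and every $y$, the Denjoy–Koksma inequality [13] states that
$$\Big|\sum_{0\le i<q_j}h(y+i\theta)-q_j\int_{\mathbb T}h\Big|\le\operatorname{Var}h. \tag{3.3}$$

We also use the Gärtner–Ellis theorem [9]. If $s\to\infty$ and $s^{-1}\log Ee^{tY}\to\Lambda(t)$, with $\Lambda$ finite and differentiable on $\mathbb R$, then $Y/s$ obeys the large deviation principle with speed $s$. The rate function is the Legendre transform of $\Lambda$.

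### 3.2. The Poisson equation on $\mathbb Z$ and negligible terms

Let $Z_n=\xi_1+\dots+\xi_n$ and $Z_0=0$. For $V:\mathbb Z\to\mathbb R$, write
$$\nabla V(z)=V(z+1)-V(z),\qquad \mathcal A(V)=\sum_{k=0}^{n-1}V(Z_k).$$
The symbol $\langle V\rangle_N$ denotes the average of $V$ over $N$ consecutive integers. All estimates of such averages are uniform in the position of the interval.

The function $\varphi(u)=Eu^{\xi_1}$ is analytic near the unit circle. By Assumption 2.1, $\varphi(u)-1=(u-1)^2\chi(u)$, where $\chi$ is analytic, has no zero on the circle, and $\chi(1)=\sigma^2/2$. So the Laurent coefficients $c_r$ of $1/\chi$ decay exponentially, and $\sum c_r=2/\sigma^2$.

For bounded $b:\mathbb Z\to\mathbb R$, define $F$ by
$$F(0)=0,\qquad \nabla F(z)=\sum_rc_r\,b(z+r).$$
Substituting the shift operator for $u$ gives
$$EF(z+\xi_1)-F(z)=(u-1)\chi(u)\nabla F(z)=\nabla b(z).$$
Therefore
$$\mathcal A(\nabla b)=F(Z_n)-M_n,\qquad M_n=\sum_{k=1}^n\zeta_k, \tag{3.4}$$
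where $\zeta_k=F(Z_k)-E(F(Z_k)\mid Z_{k-1})$ are martingale differences with
$$|\zeta_k|\le C\|b\|_\infty(1+|\xi_k|). \tag{3.5}$$

In this and the next subsection, limits are taken along a sequence of pairs $(n,\varepsilon)$ with
$$0<\varepsilon\to0,\qquad s:=n\varepsilon^2\ge1 .$$
Functions and block lengths may vary along the sequence. A random variable $R$ is called *negligible* if $\log Ee^{t|R|}=o(s)$ for every $t>0$. Finite sums of negligible variables are negligible, by Hölder's inequality.

For negligibility it is enough that $\log Ee^{tR}\le o(s)$ for every real $t$. Indeed, for any $p>1$,
$$\log Ee^{t|R|}\le p^{-1}\log\big(Ee^{ptR}+Ee^{-ptR}\big)\le p^{-1}\log2+o(s).$$
In particular, a sum of $n$ martingale differences bounded by $o(\varepsilon)(1+|\xi_k|)$ is negligible, since each conditional Laplace transform is at most $e^{o(\varepsilon^2)}$. One such sum is $o(\varepsilon)Z_n$.

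**Lemma 3.1.** *If, for some $N$, $\langle V\rangle_N=o(\varepsilon^2)$ and $N\langle|V|\rangle_N=o(\varepsilon)$, then $\mathcal A(V)$ is negligible.*

*Proof.* On each block $[iN,(i+1)N)$ let $\overline V$ equal the mean of $V$. Then $\mathcal A(\overline V)=o(s)$ surely. Also $V-\overline V=\nabla b$, where $b$ vanishes on $N\mathbb Z$ and $\|b\|_\infty=o(\varepsilon)$. In (3.4), $M_n$ is negligible by (3.5), and $|F(Z_n)|\le o(\varepsilon)|Z_n|$. ∎

### 3.3. The stochastic exponential

The following lemma is an approximate form of the Riccati substitution for a principal eigenvalue.

**Lemma 3.2.** *Let $V:\mathbb Z\to\mathbb R$, and let $\Lambda:\mathbb R\to\mathbb R$ be a fixed continuous function. Suppose that for each real $t$ there are $b$ and $N$ such that*
$$N\varepsilon=O(1),\quad N\varepsilon=o(s),\quad \|\nabla b\|_\infty=o(\varepsilon),\quad\langle b\rangle_N=o(\varepsilon),\quad\langle b^2\rangle_N=O(\varepsilon^2), \tag{3.6}$$
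*and such that $\mathcal A(\Delta)$ is negligible, where*
$$\Delta=tV-\nabla b+\frac2{\sigma^2}b^2-\varepsilon^2\Lambda(t).$$
*Then $s^{-1}\log Ee^{t\mathcal A(V)}\to\Lambda(t)$ for every $t$.*

*Proof.* Fix $t$ and put $\omega=\|\nabla b\|_\infty$. By (3.6), $\|b\|_\infty^2\le CN\varepsilon^2\to0$. The function $F$ in (3.4) satisfies $\nabla F=\frac2{\sigma^2}b+O(\omega)$. Summing over blocks of length $N$ gives
$$|F(z)|\le o(\varepsilon)|z|+CN\varepsilon,$$
so $F(Z_n)$ is negligible.

Given $Z_{k-1}=z$, we have $\zeta_k=\frac2{\sigma^2}b(z)\xi_k+O(\omega(1+\xi_k^2))$. With (3.5) and Cramér's condition, this yields, uniformly in $z$,
$$E(\zeta_k^2\mid Z_{k-1}=z)=\frac4{\sigma^2}b(z)^2+O\big(\omega|b(z)|+\omega^2\big),$$
$$E\big(|\zeta_k|^3e^{|\zeta_k|}\mid Z_{k-1}=z\big)\le C\|b\|_\infty\big(b(z)^2+\omega^2\big).$$
By Taylor's formula,
$$\log E(e^{-\zeta_k}\mid Z_{k-1}=z)=\frac2{\sigma^2}b(z)^2+o\big(\varepsilon^2+b(z)^2\big).$$

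Let $\mathscr E_n=\prod_{k\le n}E(e^{-\zeta_k}\mid Z_{k-1})$. By Lemma 3.1, $\log\mathscr E_n-\frac2{\sigma^2}\mathcal A(b^2)$ is negligible. The variable $\mathcal N_t=e^{-M_n}/\mathscr E_n$ has mean one, and (3.4) gives
$$t\mathcal A(V)=s\Lambda(t)+\log\mathcal N_t+R_t,\qquad R_t\text{ negligible}. \tag{3.7}$$

Let $p>1$. Hölder's inequality and (3.7) at the point $pt$ give $\log Ee^{t\mathcal A(V)}\le s\Lambda(pt)/p+o(s)$. At the point $t/p$ they give
$$1=E\mathcal N_{t/p}\le\big(Ee^{t\mathcal A(V)}\big)^{1/p}e^{-s\Lambda(t/p)+o(s)}.$$
Now let $p\downarrow1$. ∎

### 3.4. Scenario of the proof

In Section 4 we verify three properties under Assumptions 2.1–2.3.

**(1)** There is a function $h$ on $\mathbb T$, of bounded variation and zero mean, such that
$$S_n=\Sigma_n+R_n,\qquad \Sigma_n=\sum_{k=0}^{n-1}h(y_0+\theta Z_k),\qquad y_0=x/\ell,$$
where $h$ and $R_n$ satisfy (2) and (3).

**(2)** The Fourier coefficients of $h$ satisfy $2\pi ik\,\hat h(k)\to-\ell\kappa$ as $\|k\theta\|\to0$, $k\ne0$.

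**(3)** Let $d=1$ if $H$ is bounded or $|\xi_1|\le m$, and $d=2$ otherwise. Then
$$P(|R_n|>r)\le C\exp\big(-c\min(r^2/n,\ r^{1/d})\big),\qquad r>0 .$$

Under Assumption 2.4, property (3) gives $P(|R_n|>\eta n^\alpha)\le Ce^{-c_\eta n^{2\alpha-1}}$ for each $\eta>0$. Hence $S_n^\alpha$ and $\Sigma_n/n^\alpha$ are exponentially equivalent at every speed $o(n^{2\alpha-1})$, and they share any MDP at such a speed [9]. Also, $R_n/\sqrt n$ is tight. Lemma 3.2 is then applied to $\Sigma_n$.

## 4. Reduction to the circle

### 4.1. Ergodic property

Write $X^x_n$ for the chain started at $x$. All these chains are driven by the same noise, and
$$X_n^x\equiv x+Z_n+nm\pmod{2m}. \tag{4.1}$$
For $w\ge0$, let $W_0=w$ and $W_n=(W_{n-1}+|\xi_n|-m)^+$. Checking the two signs of $X_n$ separately shows that
$$f(X_{n-1})\in[-m-W_{n-1},\,m+W_{n-1})\ \Longrightarrow\ f(X_n)\in[-m-W_n,\,m+W_n). \tag{4.2}$$

Let $\tau_w=\min\{n\ge1:W_n=0\}$. Chernoff's inequality gives
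$$P(\tau_w>n)\le e^{\delta w}\varrho^n,\qquad\text{so}\qquad E\tau_w^p\le C_p(1+w)^p. \tag{4.3}$$
Note also that $w+\sum_{i\le\tau_w}|\xi_i|\le m\tau_w$.

Consider starting points with $f(x)\in[-m-w,m+w)$; these include all $|x|\le w$. By (4.2),
$$|X_k^x|\le2m\tau_w\quad(1\le k\le\tau_w),\qquad f(X^x_{\tau_w})\in[-m,m). \tag{4.4}$$
For two such points, (4.1) and (4.4) show that
$$x\equiv x'\ (\mathrm{mod}\ 2m)\ \Longrightarrow\ X_n^x=X_n^{x'}\quad\text{for all }n>\tau_w. \tag{4.5}$$
Finally, $Ee^{\delta W_n}\le1+\varrho Ee^{\delta W_{n-1}}$, so $\sup_nEe^{\delta|X_n^x|}<\infty$.

**Lemma 4.1.** *The chain has a unique invariant probability measure $\mu$. It has exponential tails and is uniform modulo $2m$. In particular, it is absolutely continuous.*

*Proof.* We use Loynes's backward construction. Extend the noise to all integer times and put
$$W_n=\sup_{k\le n}\sum_{i=k+1}^n(|\xi_i|-m).$$
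This is a stationary solution of the recursion for $W$. It has exponential tails, and it has zeros at arbitrarily negative times.

Let $\eta_n=\eta_{n-1}+m+\xi_n$ in $\mathbb R/2m\mathbb Z$, with $\eta_0$ uniform and independent of the noise. At each zero $k$ of $W$, let $Y_k\in[-m,m)$ represent $\eta_k$. At other times put $Y_n=f(Y_{n-1}+\xi_n)$. By (4.2), this recursion holds at the zeros as well.

The sequence $Y_n$ is stationary. It is a function of $\eta_n$ and $(\xi_i)_{i\le n}$, so $Y_n$ is independent of $\xi_{n+1}$. The law of $Y_0+\xi_1$ is therefore invariant, and it has the stated properties.

Since $m$ is irrational, $Ee^{\pi ik(m+\xi_1)/m}\neq1$ for all integers $k\ne0$. Hence every invariant law is uniform modulo $2m$. Two invariant laws can thus be coupled with congruent initial values, and (4.5) shows that they coincide. ∎

### 4.2. The verification of (1) and (2)

If $|\xi_1|\le m$, then the chain and $\mu$ are confined to $[-|x|-2m,\,|x|+2m]$. In that case we make $H$ constant on each side of this interval. So $H$ may be assumed bounded whenever $d=1$.

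Let $\bar x\in[0,2m)$ be congruent to $x$ modulo $2m$, and define
$$U(x)=\sum_{n\ge0}E\big[H(X_n^x)-H(X_n^{\bar x})\big]. \tag{4.6}$$
Let $w\ge\max(|x|,2m)$. The bracket vanishes for $n>\tau_w$ and is bounded by $C\tau_w^{d-1}$ otherwise. So, with $P$ denoting also the transition operator,
$$|U(x)|+|PU(x)|\le C(1+|x|)^d. \tag{4.7}$$
For congruent $x,x'$, conditioning on the first step gives
$$U(x)-U(x')=H(x)-H(x')+PU(x)-PU(x').$$
Thus the function
$$\psi=H-U+PU \tag{4.8}$$
is $2m$-periodic. By Lemma 4.1, its mean over a period is $\int\psi\,d\mu=0$.

*Regularity.* Put $\Gamma=\ell\mathbb Z+(m+1)\mathbb Z$. This group contains $2m$ and all possible values of $\xi_1\pm m$. Let $\mathscr V$ be the class of right-continuous functions of locally bounded variation whose distributional derivative is the sum of an absolutely continuous measure and a measure carried by $\Gamma$. A prime denotes the density of the first part.

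For fixed noise, $X_n^x-x$ and $X_n^{\bar x}-x$ are right-continuous step functions of $x$. By (4.1), they can jump only where $x+Z_k+km\in2m\mathbb Z$ for some $0\le k\le n$. These points lie in $\Gamma$, and for $w\ge2m$ at most $Cw(n+1)$ of them lie in $[-w,w]$.

Hence the bracket in (4.6) belongs to $\mathscr V$. On $[-w,w]$ its variation is at most $Cw(n+1)\tau_w\mathbf 1_{\{n\le\tau_w\}}$, and its a.e. derivative is bounded by $C\mathbf 1_{\{n\le\tau_w\}}$. By (4.3) and Fubini's theorem,
$$U\in\mathscr V,\qquad \operatorname{Var}_{[-w,w]}U\le Cw^4,\qquad|U'(x)|\le C(1+|x|).$$

It follows that $PU(x)=EU(f(x)+\xi_1)$ belongs to $\mathscr V$, and $(PU)'=P(U')$ a.e. So $\psi\in\mathscr V$. Since $\mu$ is invariant and absolutely continuous,
$$\frac1{2m}\int_0^{2m}\psi'\,dx=\int\big(H'-U'+P(U')\big)d\mu=\kappa. \tag{4.9}$$

*Reduction of the period.* Suppose $\xi_1$ is not a.s. odd, so that $\ell=m$. Then $1+\varphi$ has no zero on the unit circle. Indeed, $u^{\xi_1}=-1$ a.s. forces $u^2=1$, hence $u=-1$ and $\xi_1$ odd.

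Let $\tilde c_r$ be the Laurent coefficients of $1/(1+\varphi)$, and put
$$\psi_1(x)=\tfrac12\big(\psi(x)-\psi(x+m)\big),\qquad U_1(x)=\sum_r\tilde c_r\psi_1(x+r).$$
The function $U_1$ is bounded and $U_1(x\pm m)=-U_1(x)$. Therefore $U_1-PU_1=\psi_1$. We replace $U$ by $U+U_1$ and $\psi$ by $\psi-\psi_1$. Then (4.7), (4.8) and the means of $\psi$ and $\psi'$ are preserved, and $\psi$ remains in $\mathscr V$.

In both cases $\psi$ is now $\ell$-periodic. Set $h(y)=\psi(\ell y)$. Since $m(\xi_n\pm1)\in\ell\mathbb Z$, we have $X_n/\ell\equiv y_0+\theta Z_n$ modulo $1$. This gives the decomposition in (1), with
$$R_n=\sum_{k=0}^{n-1}(U-PU)(X_k).$$

On $\mathbb T$ we have $dh=h'\,dy+\sum_{r\in\mathbb Z}J_r\delta_{r\theta}$ with $\sum|J_r|<\infty$. The total mass of $dh$ is zero, so $\sum J_r=-\ell\kappa$ by (4.9). Moreover,
$$2\pi ik\,\hat h(k)=\widehat{h'}(k)+\sum_rJ_re^{-2\pi ikr\theta}.$$
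If $\|k\theta\|\to0$ with $k\ne0$, then $|k|\to\infty$. The Riemann–Lebesgue lemma and dominated convergence now give (2).

### 4.3. The verification of (3)

Write
$$R_n=U(x)-U(X_n)+L_n,\qquad L_k=\sum_{i=1}^k\big[U(X_i)-PU(X_{i-1})\big],$$
where $L$ is a martingale. By (4.7) and the exponential moment of $X_n$, we have $P(|U(X_n)|>r)\le Ce^{-cr^{1/d}}$.

Start $W$ at $|x|$. Let $t_0=0$, and let $t_1<t_2<\dots$ be the positive times at which $W$ vanishes. Put $\eta_i=L_{t_i\wedge n}-L_{t_{i-1}\wedge n}$. These are martingale differences for the stopped $\sigma$-fields $\mathscr F_{t_i}$ of the noise, and $L_n=\sum_{i\le n}\eta_i$.

By (4.8), for $k<k'$,
$$L_{k'}-L_k=\sum_{i=k+1}^{k'}(H-\psi)(X_i)+PU(X_{k'})-PU(X_k).$$
At $k=t_{i-1}$ the last term is bounded, because it depends only on $f(X_k)$, which equals $f(x)$ or lies in $[-m,m)$. So (4.4) and (4.7) give $|\eta_i|\le C(t_i-t_{i-1})^d$. By (4.3),
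$$E\big(e^{c|\eta_i|^{1/d}}\mid\mathscr F_{t_{i-1}}\big)\le C .$$
Lemma A.1 completes the proof of (3).

## 5. The proof of Theorem 2.1

Sections 5.1 and 5.2 do not use (L).

### 5.1. An approximate corrector

Write $h_i(y)=\sum_{0\le l<i}h(y+l\theta)$.

**Lemma 5.1.** *For $q=q_j$ there is a function $\beta:\mathbb Z\to\mathbb R$ such that*
$$h(y_0+z\theta)=\nabla\beta(z)+q^{-1}h_q(y_0+z\theta) \tag{5.1}$$
*and, as $j\to\infty$,*
$$\|\nabla\beta\|_\infty\le C,\qquad|\langle\beta\rangle_q|\le C,\qquad\frac2{\sigma^2}\langle\beta^2\rangle_q=\Big(\frac B2+o(1)\Big)D_j. \tag{5.2}$$

*Proof.* Put $\Phi=-q^{-1}\sum_{i=0}^{q-1}h_i$ and $\beta(z)=\Phi(y_0+z\theta)$. The identity $h_i(y+\theta)-h_i(y)=h(y+i\theta)-h(y)$ gives (5.1), and with it the first bound in (5.2).

The function $\Phi$ is a combination of the functions $h(\cdot+l\theta)$, $0\le l<q$, with coefficients of modulus at most $1$. Applying (3.3) to each of them gives the second bound.

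The translates by $l\theta$, $0\le l<q$, of an arc of length $3/q$ cover each point at most $7$ times. So the oscillation of $\Phi$ on such an arc is at most $7\operatorname{Var}h$. For any $y$, the points $y+z\theta$, $0\le z<q$, lie within $1/q$ of the corresponding points $y+zp_j/q$, which form a regular grid. Hence
$$\langle\beta^2\rangle_q^{1/2}=\|\Phi\|_{L^2}+O(1).$$

We have $\hat\Phi(0)=0$ and, for $k\ne0$,
$$\hat\Phi(k)=\hat h(k)\frac{1-\nu_k}{e^{2\pi ik\theta}-1},\qquad \nu_k=\frac1q\sum_{l=0}^{q-1}e^{2\pi ikl\theta},\qquad|\hat h(k)|\le\frac C{|k|}.$$
For $|k|\ge q$ use the bound $|\hat\Phi(k)|\le C|k|^{-1}\min(q,\|k\theta\|^{-1})$. By (3.1), these coefficients have $\ell^2$-norm $O(1)$.

For $0<|k|<q$, we have $|\nu_k|\le C\|kq\theta\|/(q\|k\theta\|)\le C|k|/(q^2\|k\theta\|)$. Dropping $\nu_k$ therefore changes $\hat\Phi(k)$ by $O(q^{-2}\|k\theta\|^{-2})$. By (3.1), this change also has $\ell^2$-norm $O(1)$. Thus
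$$\|\Phi\|_{L^2}=\Big(\sum_{0<|k|<q}\frac{|\hat h(k)|^2}{4\sin^2\pi k\theta}\Big)^{1/2}+O(1).$$

For fixed $\eta>0$, the terms with $\|k\theta\|\ge\eta$ contribute a bounded amount to this sum and to $D_j$. By (2), the sum therefore equals $\big(\frac{\ell^2\kappa^2}{8\pi^4}+o(1)\big)D_j$. This proves the last relation in (5.2). ∎

### 5.2. Gaussian scales

**Lemma 5.2.** *The following statements hold along any sequence of pairs $(n,j)$.*

(a) *Let Assumption 2.4 hold, and suppose that*
$$\frac{q_j}{n^{1-\alpha}}\to\infty,\qquad\frac{q_j}{n^{1-\alpha}\sqrt{D_j}}\to0,\qquad\frac{n^{2\alpha-1}}{D_j}\to\infty .$$
*Then $S^\alpha_n$ obeys the MDP with speed $n^{2\alpha-1}/D_j$ and rate function $y^2/(2B)$.*

(b) *If $q_j^2/n\to0$ and $q_j^2D_j/n\to\infty$, then $S_n/\sqrt{nD_j}$ converges in law to $N(0,B)$.*

*Proof.* Take $\varepsilon=n^{\alpha-1}/\sqrt{D_j}$ in (a) and $\varepsilon=n^{-1/2}$ in (b). In both cases, with $q=q_j$,
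$$\varepsilon q\to0,\qquad\varepsilon q\sqrt{D_j}\to\infty. \tag{5.3}$$
In particular $D_j\to\infty$, and $\lambda:=\varepsilon/\sqrt{D_j}=o(\varepsilon)$. We apply Lemma 3.2 with
$$V(z)=\lambda h(y_0+z\theta),\qquad b=t\lambda\beta,\qquad N=q,\qquad\Lambda(t)=Bt^2/2.$$
Conditions (3.6) follow from (5.2) and (5.3). By (5.1),
$$\Delta(z)=\frac{t\lambda}qh_q(y_0+z\theta)+t^2\Big(\frac2{\sigma^2}\lambda^2\beta(z)^2-\frac B2\varepsilon^2\Big).$$
The first term is $O(\lambda/q)=o(\varepsilon^2)$, by (3.3) and (5.3). So (5.2) gives $\langle\Delta\rangle_q=o(\varepsilon^2)$ and $q\langle|\Delta|\rangle_q=O(q\varepsilon^2)=o(\varepsilon)$. Lemmas 3.1 and 3.2 yield
$$s^{-1}\log Ee^{t\lambda\Sigma_n}\to Bt^2/2 .$$

In (a), $s=n^{2\alpha-1}/D_j$ and $\lambda\Sigma_n/s=\Sigma_n/n^\alpha$, so the Gärtner–Ellis theorem applies. In (b), $s=1$, and the moment generating functions of $\Sigma_n/\sqrt{nD_j}$ converge to that of $N(0,B)$. Section 3.4 transfers both conclusions to $S_n$. ∎

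### 5.3. The choice of $j$

Assume (L). Then $D_{j+1}/D_j\to1$. Since $q_{j+2}\ge2q_j$, it follows that $D(Kr)\sim D(r)$ for each fixed $K>0$, and $D(r)=r^{o(1)}$.

Fix $K>1$, and let $j$ be the least index with $q_j\ge Kn^{1-\alpha}$. Then
$$D_j\sim D(n^{1-\alpha}),\qquad \frac{q_j}{n^{1-\alpha}\sqrt{D_j}}\le\frac{2Ka_j}{\sqrt{D_j}}\to0 .$$
Both relations persist if $K=K_n\to\infty$ slowly enough. Lemma 5.2(a) then gives the MDP.

For the CLT, let $j$ be the greatest index with $q_j\le\sqrt n/K$. Then $D_j\sim D(\sqrt n)$ and $q_j^2D_j/n\ge D_j/(2Ka_{j+1})^2\to\infty$. Let $K\to\infty$ slowly and apply Lemma 5.2(b). ∎

## 6. The proof of Theorem 2.2

### 6.1. The limiting eigenvalue

We have
$$\Lambda_0(t)=\sup\Big\{\int_{\mathbb T}\Big(tG\phi^2-\frac{\sigma^2}2(\phi')^2\Big):\ \phi\in H^1(\mathbb T),\ \|\phi\|_{L^2}=1\Big\}.$$
As for any bounded potential on the circle, this eigenvalue is simple and isolated, and its eigenfunction $\phi\in W^{2,\infty}$ is strictly positive. Hence $\Lambda_0$ is differentiable, with $\Lambda_0(0)=0$ and $\Lambda_0'(0)=\int G=0$.

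The variational formula shows that $0\le\Lambda_0(t)\le|\ell\kappa t|/2$ and that $\Lambda_0(t)\to\infty$ as $|t|\to\infty$. So $\Lambda_\gamma$ is not quadratic, and neither is $I_\gamma$. The function $I_\gamma$ vanishes only at $\Lambda_\gamma'(0)=0$ and is finite at every value of $\Lambda_\gamma'$. It is therefore nondegenerate.

For fixed $t$, the function $g=\frac{\sigma^2}2\phi'/\phi$ is Lipschitz, has zero mean, and satisfies
$$g'+\frac2{\sigma^2}g^2+tG=\Lambda_0(t). \tag{6.1}$$
We use (6.1) to define $g'$ at every point. Then $g'$ has bounded variation.

### 6.2. The resonant part of $h$

Put
$$q=q_j,\qquad q'=q_{j+1},\qquad\varepsilon_*=q\theta-p_j,\qquad\varepsilon=|\varepsilon_*|,\qquad\lambda=q\varepsilon^2.$$
The hypothesis forces $a_{j+1}\to\infty$, so $\varepsilon\sim1/q'\sim1/(a_{j+1}q)$. Hence
$$q\varepsilon\to0,\qquad\lambda=o(\varepsilon),\qquad\lambda^2D_j/\varepsilon^2\to\gamma,\qquad s=n\varepsilon^2\sim n/q_{j+1}^2\to\infty. \tag{6.2}$$

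We claim that $Q(y)=h_q(y)-G(qy)$ satisfies
$$\big\langle|Q(y_0+\theta\,\cdot)|\big\rangle_{q'}\to0. \tag{6.3}$$
A translation by $u$ changes $h$ by at most $|u|\operatorname{Var}h$ in $L^1$. So $h_q$ is within $Cq\varepsilon$, in $L^1$, of
$$\sum_{l=0}^{q-1}h(y+l/q)=\sum_{k\ne0}q\hat h(kq)e^{2\pi ikqy}.$$
Here $|q\hat h(kq)|\le C/|k|$. By (2), $q\hat h(kq)\to-\ell\kappa/(2\pi ik)=\hat G(k)$ for each $k\ne0$. Parseval's identity now gives $\|Q\|_{L^1}\to0$. Since $\operatorname{Var}|Q|\le Cq=o(q')$, inequality (3.3) with denominator $q'$ proves (6.3).

### 6.3. A corrector with two scales

Let $y_z=qy_0+\varepsilon_*z$, which equals $q(y_0+z\theta)$ modulo $1$, and let $\tilde g(z)=g(y_z)$. We apply Lemma 3.2 with
$$V(z)=\lambda h(y_0+z\theta),\qquad b=t\lambda\beta-\varepsilon_*\tilde g,\qquad N=a_{j+1}q,\qquad\Lambda=\Lambda_\gamma .$$
Since $N\varepsilon\to1$, the Riemann sums $\langle\tilde g\rangle_N$ tend to $\int g=0$. Also $\|\nabla\tilde g\|_\infty\le C\varepsilon$. With (5.2) and (6.2), this gives (3.6).

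By (5.1) and (6.1), $\Delta=\Delta_1+\Delta_2+\Delta_3+\Delta_4$, where
$$\Delta_1(z)=t\varepsilon^2Q(y_0+z\theta),\qquad \Delta_2(z)=\varepsilon_*\nabla\tilde g(z)-\varepsilon^2g'(y_z),$$
$$\Delta_3=t^2\Big(\frac2{\sigma^2}\lambda^2\beta^2-\frac{\gamma B}2\varepsilon^2\Big),\qquad\Delta_4=-\frac{4t}{\sigma^2}\lambda\varepsilon_*\beta\tilde g .$$

For the first two terms we use blocks of length $q'\le1/\varepsilon$. By (6.3), $\langle|\Delta_1|\rangle_{q'}=o(\varepsilon^2)$. Next, $|\Delta_2(z)|$ is at most $\varepsilon^2$ times the oscillation of $g'$ between $y_z$ and $y_{z+1}$. So $\langle|\Delta_2|\rangle_{q'}\le C\varepsilon^2/q'=o(\varepsilon^2)$.

For the other two terms we use blocks of length $q=o(1/\varepsilon)$. By (5.2) and (6.2), both $\langle|\Delta_3|\rangle_q$ and $\langle|\Delta_4|\rangle_q$ are $O(\varepsilon^2)$, and $\langle\Delta_3\rangle_q=o(\varepsilon^2)$. On one block $\tilde g$ varies by $O(q\varepsilon)$, so
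$$\langle\beta\tilde g\rangle_q=O\big(1+q\varepsilon\sqrt{D_j}\big)=O(1).$$
Hence $\langle\Delta_4\rangle_q=O(\lambda\varepsilon)=o(\varepsilon^2)$.

By Lemma 3.1, each $\mathcal A(\Delta_i)$ is negligible. Lemma 3.2 gives $s^{-1}\log Ee^{t\lambda\Sigma_n}\to\Lambda_\gamma(t)$. Finally, $\lambda/s=q/n\sim n^{-\alpha}$ and $s\sim n^{2\alpha-1}/a_{j+1}^2=o(n^{2\alpha-1})$. The Gärtner–Ellis theorem and Section 3.4 complete the proof. ∎

## 7. The proof of Theorem 2.3

Sufficiency in (b) is Theorem 2.1. For the rest, suppose that $(S_n^\alpha)$ obeys the MDP with a speed $s_n\to\infty$ and a rate function $I$ vanishing only at $0$. Then, for every $\eta>0$,
$$\limsup_{n\to\infty}s_n^{-1}\log P(|S_n^\alpha|\ge\eta)<0. \tag{7.1}$$
In particular, $S^\alpha_n\to0$ in probability.

*Step 1: a bound on $D_j$.* We show that
$$D_j=o(q_j^{4\alpha-2}). \tag{7.2}$$
Suppose instead that $D_j\ge cq_j^{4\alpha-2}$ along a subsequence. For a fixed integer $K$ and $n=Kq_j^2$, we have $n^\alpha=O(\sqrt{nD_j})$. So $S_n/\sqrt{nD_j}\to0$ in probability. This remains true if $K\to\infty$ slowly enough, and we may take $K=o(D_j)$. That contradicts Lemma 5.2(b), since $B>0$.

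*Step 2: a Gaussian subsequence.* Let $n=\lceil(q_jD_j^{-1/4})^{1/(1-\alpha)}\rceil$. By (7.2), $n\ge q_j^2$ for large $j$, and so $n^{2\alpha-1}/D_j\to\infty$. Lemma 5.2(a) applies. Along this subsequence the MDP holds with speed $n^{2\alpha-1}/D_j$ and rate function $y^2/(2B)$. Its lower bound contradicts (7.1) if $s_n=n^{2\alpha-1}$. This proves (a).

Now let $I$ be nondegenerate. If one sequence obeys two MDPs with nondegenerate rate functions, then the ratio of the speeds is bounded away from $0$ and $\infty$. Otherwise the lower bound of one principle would contradict (7.1) for the other. Along a subsequence the ratio converges, and uniqueness of rate functions shows that the two are proportional. Hence $I$ is quadratic.

*Step 3: a non-Gaussian subsequence.* Suppose that (L) fails. Then $D_j/a_{j+1}^2\to\gamma<\infty$ along a subsequence. Let $n=\lceil q_j^{1/(1-\alpha)}\rceil$. By (3.2) and (7.2),
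$$q_{j+1}/q_j\le2a_{j+1}\le2\sqrt{D_{j+1}}=o(q_{j+1}^{2\alpha-1}).$$
Thus $q_{j+1}^{2-2\alpha}=o(q_j)$, that is, $n/q_{j+1}^2\to\infty$. Theorem 2.2 applies, so $I$ is proportional to $I_\gamma$, which is not quadratic. This contradicts Step 2. ∎

## 8. Examples

**Badly approximable $m$.** In this case $\theta$ is badly approximable too. So (L) holds, and $D(r)\asymp\log r$ by (3.2).

If $m$ is a quadratic irrational, then $D(r)\sim4\pi^4c_1(\theta)\log r$. This is due to Beck [1], and $c_1(\theta)>0$ is the constant evaluated in [4, Theorem 2]. Theorem 2.1 gives (1.2) with
$$v=\ell^2\kappa^2c_1(\theta)/\sigma^2 .$$
For $m=\sqrt5$ and $\xi_1=\pm1$, we have $\ell^2=20$ and $\theta=[0;1,2,1,1,1,\dots]$. The constant $c_1$ is unchanged by shifts of the continued fraction, and at the golden ratio it equals $\sqrt5/\big(150\log\frac{1+\sqrt5}2\big)$; see [4]. This gives the value of $v$ in the Introduction.

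**The number $e$.** Let $m=e$, and let $\xi_1$ be uniform on $\{-1,0,1\}$. Then $\theta=1+1/e$. Euler's expansion $e=[2;1,2,1,1,4,1,\dots]$ gives (L), $D_j\asymp j^3$ and $\log q_j\asymp j\log j$. The speed in Theorem 2.1 is of order
$$n^{2\alpha-1}\Big(\frac{\log\log n}{\log n}\Big)^3.$$

**Almost every $m$.** For almost every $\theta$, we have $a_j>j\log j$ infinitely often [14], while $\sum_{i\le j}a_i-\max_{i\le j}a_i=O(j\log j)$ [11]. So $\max_{i\le j}a_i^2/\sum_{i\le j}a_i^2$ does not tend to zero, and (L) fails. By Theorem 2.3, there is no nondegenerate MDP at any speed. For almost every $\theta$ we also have $\log q_{j+1}/\log q_j\to1$ [14], so the hypotheses of Theorem 2.2 hold along a subsequence.

**The bound $\alpha\le\frac23$.** Let $H$ be the centred identity, let (L) hold, and suppose $P(\xi_1=a)>0$ for some $a>m$. The sequence $X_n$ is tight, and $S_n/n^\alpha\to0$ in probability by the CLT in Theorem 2.1.

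Force the last $\lceil Kn^{\alpha/2}\rceil$ values of the noise to equal $a$. Each of these steps raises the chain by at least $a-m$. For a large constant $K$, this gives
$$P(S^\alpha_n\ge1)\ge e^{-Cn^{\alpha/2}}$$
for large $n$. If $\alpha>\frac23$, then $n^{\alpha/2}=o\big(n^{2\alpha-1}/D(n^{1-\alpha})\big)$, so the MDP of Theorem 2.1 fails.

## Appendix A. Martingale differences with stretched exponential moments

The following estimate is obtained by a standard truncation.

**Lemma A.1.** *Let $d\ge1$, and let $(\eta_i,\mathscr G_i)$ be martingale differences with $E(e^{c_0|\eta_i|^{1/d}}\mid\mathscr G_{i-1})\le C_0$. Then, for all $r>0$,*
$$P\Big(\Big|\sum_{i\le n}\eta_i\Big|>r\Big)\le C\exp\big(-c\min(r^2/n,\ r^{1/d})\big),$$
*where $C,c$ depend only on $d,c_0,C_0$.*

*Proof.* By enlarging $C$, we may assume $r\ge\sqrt n$. Let $\tilde\eta_i=\min(\eta_i,r)$ and $0<\lambda\le\frac{c_0}2r^{1/d-1}$. Then $\lambda\tilde\eta_i^+\le\frac{c_0}2|\eta_i|^{1/d}$, and so
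$$e^{\lambda\tilde\eta_i}\le1+\lambda\eta_i+\lambda^2\eta_i^2e^{c_0|\eta_i|^{1/d}/2}.$$
Hence $E(e^{\lambda\tilde\eta_i}\mid\mathscr G_{i-1})\le e^{C\lambda^2}$, and
$$P\Big(\sum_{i\le n}\eta_i>r\Big)\le e^{-\lambda r+Cn\lambda^2}+C_0ne^{-c_0r^{1/d}}.$$
Take $\lambda$ to be a small constant times $\min(r/n,\,r^{1/d-1})$, and use $n\le r^2$ in the last term. The same argument applies to $-\eta_i$. ∎

## References

1. J. Beck, *Probabilistic Diophantine Approximation*, Springer, 2014.
2. I. Berkes, B. Borda, Random walks on the circle and Diophantine approximation, arXiv:2204.00274.
3. B. Borda, On the distribution of Sudler products and Birkhoff sums for the irrational rotation, arXiv:2104.06716.
4. B. Borda, Random walks and quadratic number fields, arXiv:2512.03884.
5. A. A. Borovkov, A limit distribution for an oscillating random walk, *Theory Probab. Appl.* 25 (1981), 649–657.
6. K. Czudek, Some counterexamples to the central limit theorem for random rotations, arXiv:2201.01594.
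7. J. Dedecker, F. Merlevède, M. Peligrad, S. Utev, Moderate deviations for stationary sequences of bounded random variables, arXiv:0711.3924.
8. B. Delyon, A. Juditsky, R. Liptser, Moderate deviation principle for ergodic Markov chain. Lipschitz summands, arXiv preprint, 2005.
9. A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.
10. Y. Derriennic, M. Lin, The central limit theorem for Markov chains with normal transition operators, started at a point, *Probab. Theory Related Fields* 119 (2001).
11. H. Diamond, J. Vaaler, Estimates for partial sums of continued fraction partial quotients, *Pacific J. Math.* 122 (1986).
12. H. Djellout, A. Guillin, Moderate deviations for Markov chains with atom, *Stochastic Process. Appl.* 95 (2001).
13. M. Herman, Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations, *Publ. Math. IHÉS* 49 (1979).
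14. A. Ya. Khinchin, *Continued Fractions*, University of Chicago Press, 1964.
15. V. Vysotsky, Stationary switching random walks, arXiv:2403.04620.
16. B. Wu, J.-X. Zhu, Wasserstein convergence rates for empirical measures of random subsequence of $\{n\alpha\}$, *Stochastic Process. Appl.* (2025).
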